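# Rates of approximation by Gaussian-radial-basis networks from one random unit

Claude

*Autonomous unpublished manuscript*

**Keywords:** Gaussian-radial-basis-function networks; Rates of approximation; Bessel and Sobolev norms; Random sampling; Tractability

## Abstract

A short proof is given of the theorem of Kainen, Kůrková, and Sanguineti on $\mathcal L^2$-approximation of smooth functions by Gaussian networks with varying widths. A random Gaussian unit of constant norm is constructed whose mean at every frequency equals the Fourier transform of the target function. The bound of the theorem is then exactly the root-mean-square error of an average of $n$ independent copies of this unit. Neither variational norms nor Bochner integrals are needed, the constant is unchanged, and a continuity hypothesis is removed.

## 1. Introduction

The complexity of a Gaussian radial-basis-function (RBF) network is usually measured by the number $n$ of its hidden units. For functions of many variables, an error estimate should show its dependence on the number $d$ of variables as well as on $n$.

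Rates of order $n^{-1/2}$ come from a theorem of Maurey [12], Jones [6], and Barron [2] on convex hulls in Hilbert spaces. Girosi and Anzellotti [4] and Girosi [3] obtained rates of this order for radial units from integral representations. Kon, Raphael, and Williams [10] treated Gaussians of varying widths in a weighted supremum norm. Kainen, Kůrková, and Sanguineti [8, Theorem 4.4] proved an $\mathcal L^2$-estimate in terms of Bessel norms, valid for every $n$ and every smoothness $r>d/2$, with an explicit factor $k(r,d)$.

The proof in [8] is built on variational norms and has four stages:

1. A formula for the Bessel potential bounds its variation with respect to Gaussians.
2. The variation of the target function is bounded with respect to translated Bessel potentials.
3. The two bounds are composed.
4. The Maurey–Jones–Barron theorem is applied.

Each of the first two stages uses a theorem of Kainen and Kůrková [7] that passes from an integral formula to a closed convex hull by means of Bochner integration. Kainen and Vogt [9] developed that approach further, and Kůrková [11] gave a shorter proof of such a theorem by Hahn–Banach separation. Inserting her argument into [8] gives the simplest earlier proof known to us. It still has all four stages.

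Here we bypass convex hulls and the intermediate family of Bessel potentials. We choose the center and the width of a Gaussian unit independently at random. At each frequency, the mean of the unit's Fourier transform is then a product of two scalar integrals, which are the two factors in the transform of the target function. The theorem reduces to the formula for the variance of a sample mean. Of the Bessel potential, only the definition is used.

The ingredients are classical. Averaging independent samples is Maurey's idea [12], [2, Lemma 1]. Sampling from a signed weight function is standard; see, e.g., Bailey et al. [1, Section 3], who apply it to Gaussians of one fixed width. The Gamma integral in Lemma 2.1 appears in Stein [13, Chapter V] and in [8, Proposition 3.3]. Our contribution is to combine them so that the rest of the apparatus drops out. This also removes the continuity assumption of [8] and exhibits a network achieving the bound in mean square.

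Section 2 fixes notation and evaluates the Gamma integral. Section 3 proves the theorem. The remaining sections are supplements: Section 4 deduces the bound in terms of Sobolev norms, and Section 5 discusses the size of $k(r,d)$ and tractability.

## 2. Gaussian RBF units and Bessel potentials

We write $\mathcal L^q=\mathcal L^q(\mathbb R^d)$ and denote Lebesgue measure by $\lambda$. Let

$$G=\{x\mapsto e^{-b\|x-y\|^2}\mid b>0,\ y\in\mathbb R^d\}.$$

Networks with $n$ Gaussian units compute the set $\operatorname{span}_nG$ of real linear combinations of $n$ elements of $G$. The distance from $f$ to this set is denoted by $\|f-\operatorname{span}_nG\|_{\mathcal L^2}$.

As in [8], the Fourier transform is normalized by

$$\hat h(s)=(2\pi)^{-d/2}\int_{\mathbb R^d}e^{ix\cdot s}h(x)\,dx .$$

By Plancherel's theorem it extends to an isometry of $\mathcal L^2$. For $t>0$, we use the following Gaussian and its transform:

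$$g_t(x)=(2\pi t)^{-d/4}e^{-\|x\|^2/(4t)},\qquad \hat g_t(s)=(2t/\pi)^{d/4}e^{-t\|s\|^2}. \tag{1}$$

Since $g_t^2$ is a normal probability density, $\|g_t\|_{\mathcal L^2}=1$.

For $r>d/2$, the *Bessel potential* $\beta_r\in\mathcal L^2$ is defined by

$$\hat\beta_r(s)=(1+\|s\|^2)^{-r/2}.$$

The *Bessel norms* of a convolution $f=w*\beta_r$, with $w$ real-valued, are $\|f\|_{L^{q,r}}=\|w\|_{\mathcal L^q}$. If $w\in\mathcal L^1$, then $f\in\mathcal L^2$ and the convolution theorem gives

$$\hat f(s)=\hat\beta_r(s)\int_{\mathbb R^d}w(y)e^{iy\cdot s}\,dy. \tag{2}$$

Put

$$a=\frac r2-\frac d4>0,\qquad k(r,d)=\frac{(\pi/2)^{d/4}\,\Gamma(a)}{\Gamma(r/2)} .$$

**Lemma 2.1.** *Let $T$ be a random variable with density $t^{a-1}e^{-t}/\Gamma(a)$ on $(0,\infty)$. Then for every $s\in\mathbb R^d$,*

$$k(r,d)\,\mathbb E\,\hat g_T(s)=\hat\beta_r(s).$$

**Proof.** By (1) and the substitution $u=t(1+\|s\|^2)$, the left-hand side equals

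$$\frac1{\Gamma(r/2)}\int_0^\infty t^{r/2-1}e^{-t(1+\|s\|^2)}\,dt=(1+\|s\|^2)^{-r/2}.\qquad\square$$

## 3. Approximation of smooth functions by random Gaussian RBFs

The following is [8, Theorem 4.4], without the hypothesis that $w$ is continuous outside a null set.

**Theorem 3.1.** *Let $d,n\ge1$ be integers, let $r>d/2$, and let $f=w*\beta_r$.*

(i) *If $w\in\mathcal L^1$, then*

$$\|f-\operatorname{span}_nG\|_{\mathcal L^2}\le n^{-1/2}\left(k(r,d)^2\|f\|_{L^{1,r}}^2-\|f\|_{\mathcal L^2}^2\right)^{1/2}.$$

(ii) *If $w\in\mathcal L^2$ and $\lambda(\operatorname{supp}w)\le\nu<\infty$, then*

$$\|f-\operatorname{span}_nG\|_{\mathcal L^2}\le n^{-1/2}\left(k(r,d)^2\,\nu\,\|f\|_{L^{2,r}}^2-\|f\|_{\mathcal L^2}^2\right)^{1/2}.$$

**Proof.** (i) We may assume that $K:=k(r,d)\|w\|_{\mathcal L^1}$ is positive. Take $T$ as in Lemma 2.1 and, independently, a random point $Y\in\mathbb R^d$ with density $|w|/\|w\|_{\mathcal L^1}$. The random unit

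$$X(x)=K\,\operatorname{sgn}(w(Y))\,g_T(x-Y)$$

has $\|X\|_{\mathcal L^2}=K$ almost surely. For each $s$, the scalar random variable

$$\hat X(s)=K\,\operatorname{sgn}(w(Y))\,e^{iY\cdot s}\,\hat g_T(s)$$

has finite variance, because its modulus is at most $KT^{d/4}$. By independence, Lemma 2.1, and (2),

$$\mathbb E\,\hat X(s)=\left(\int_{\mathbb R^d}w(y)e^{iy\cdot s}\,dy\right)k(r,d)\,\mathbb E\,\hat g_T(s)=\hat f(s).$$

Let $f_n\in\operatorname{span}_nG$ be the average of $n$ independent copies of $X$. Variances of independent variables add, so

$$\mathbb E\,|\hat f(s)-\hat f_n(s)|^2=\frac1n\left(\mathbb E\,|\hat X(s)|^2-|\hat f(s)|^2\right).$$

Integrating over $s$ and using the theorems of Tonelli and Plancherel, we get

$$\mathbb E\,\|f-f_n\|_{\mathcal L^2}^2=\frac{K^2-\|f\|_{\mathcal L^2}^2}{n}. \tag{3}$$

For some realization of $f_n$ the squared error is at most its mean, which proves (i).

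(ii) The Cauchy–Schwarz inequality gives $\|w\|_{\mathcal L^1}\le\nu^{1/2}\|w\|_{\mathcal L^2}$, so (i) applies. $\square$

The same argument covers the Bessel potential itself. By Lemma 2.1, the unit $X=k(r,d)g_T$ satisfies $\mathbb E\hat X(s)=\hat\beta_r(s)$. Hence (3) holds with $f=\beta_r$, $K=k(r,d)$, and all Gaussians centered at the origin. This is the estimate of [8, Theorem 3.5].

## 4. Bounds in terms of Sobolev norms

For an integer $r$, let $\|f\|_{W^{2,r}}^2=\sum_{|\alpha|\le r}\|D^\alpha f\|_{\mathcal L^2}^2$. The passage from Bessel norms to this norm follows [8, Section 5] and is included for completeness.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.1(ii), with $r$ an integer,*

$$\|f-\operatorname{span}_nG\|_{\mathcal L^2}\le n^{-1/2}\left((8\pi)^{-d/2}\left(\frac{\Gamma(r/2-d/4)}{\Gamma(r/2)}\right)^2\nu\,r!\,\|f\|_{W^{2,r}}^2-\|f\|_{\mathcal L^2}^2\right)^{1/2}.$$

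**Proof.** The multinomial theorem gives $(1+\|s\|^2)^r\le r!\sum_{|\alpha|\le r}s^{2\alpha}$. Thus by (2) and Plancherel's theorem,

$$\|w\|_{\mathcal L^2}^2=(2\pi)^{-d}\int_{\mathbb R^d}(1+\|s\|^2)^r|\hat f(s)|^2\,ds\le(2\pi)^{-d}\,r!\,\|f\|_{W^{2,r}}^2 .$$

Insert this in Theorem 3.1(ii) and use $(\pi/2)^{d/2}(2\pi)^{-d}=(8\pi)^{-d/2}$. $\square$

This implies [8, Theorem 5.1]. That theorem is stated with the larger factor $(\pi/8)^{d/2}$, although its proof also yields $(8\pi)^{-d/2}$.

## 5. Size of the constant and tractability

One may ask whether variational norms, or another choice of random unit, could give a smaller constant. The next proposition shows that neither can.

Let $G^o=\{g_t(\cdot-y)\mid t>0,\ y\in\mathbb R^d\}$. The *variation* $\|h\|_{G^o}$ is the infimum of those $c>0$ for which $h/c$ lies in the $\mathcal L^2$-closed convex hull of $G^o\cup-G^o$. By a *random unit* we now mean $X=C\,g_S(\cdot-Z)$, where $(C,S,Z)$ is any random vector in $\mathbb R\times(0,\infty)\times\mathbb R^d$. For earlier lower bounds on variation in terms of weight functions, see Gnecco and Sanguineti [5].

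**Proposition 5.1.** *Let $r>d/2$ and $0<\kappa<k(r,d)$. There is a smooth $w$ with $\|w\|_{\mathcal L^1}=1$ such that $f=w*\beta_r$ has the following properties:*

(i) $\|f\|_{G^o}>\kappa$;

(ii) *every random unit $X$ with $\mathbb E\hat X(s)=\hat f(s)$ for almost all $s$ satisfies $\mathbb E\|X\|_{\mathcal L^2}^2>\kappa^2$.*

**Proof.** For $h\in\mathcal L^2$, define

$$N(h)=c_d\int_{\mathbb R^d}|\hat h(s)|\,\|s\|^{-d/2}\,ds\in[0,\infty].$$

The integral is finite for $h=g_1$, and we choose $c_d$ so that $N(g_1)=1$. By (1) and the substitution $u=t^{1/2}s$, we have $N=1$ on all of $G^o$. Lemma 2.1 and Tonelli's theorem then give $N(\beta_r)=k(r,d)$.

Let $w$ be the normal probability density with characteristic function $e^{-\varepsilon\|s\|^2}$. By (2), $\hat f(s)=e^{-\varepsilon\|s\|^2}\hat\beta_r(s)$. By monotone convergence, $N(f)>\kappa$ for some small $\varepsilon>0$, which we fix.

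(i) The triangle inequality gives $N\le1$ on the convex hull of $G^o\cup-G^o$. This bound extends to the closure by Fatou's lemma, applied to a subsequence whose Fourier transforms converge almost everywhere. Hence $\|f\|_{G^o}\ge N(f)>\kappa$.

(ii) Since $|\hat f(s)|\le\mathbb E|\hat X(s)|$ almost everywhere,

$$\kappa<N(f)\le\mathbb E\,N(X)=\mathbb E\,|C|\le\left(\mathbb E\,\|X\|_{\mathcal L^2}^2\right)^{1/2}.\qquad\square$$

Proposition 5.1 concerns these two methods. It does not give a lower bound on the distance from $f$ to $\operatorname{span}_nG$.

Finally, (3) gives a randomized form of the tractability result in [8, Section 6]. Let $\|f\|_{L^{1,r}}\le1$, $\varepsilon>0$, and $0<\delta<1$. By Markov's inequality, the network $f_n$ is within $\varepsilon$ of $f$ with probability at least $1-\delta$ whenever

$$n\ge\frac{k(r,d)^2}{\delta\,\varepsilon^2}.$$

For $r=d/2+c$ with $c>0$ fixed,

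$$k(r,d)=\frac{(\pi/2)^{d/4}\,\Gamma(c/2)}{\Gamma(d/4+c/2)},$$

which tends to zero as $d\to\infty$ by Stirling's formula. So the required number of units is bounded independently of $d$. All output weights have the same absolute value, and the distribution of the widths depends only on $c$.
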